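# Estimating the Importance of All Variables at the Cost of a Few Retrainings

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-agnostic importance of a variable is the predictive skill lost when it is withheld. Estimating it for each of $p$ variables ordinarily takes $p$ reduced models, and accelerations such as lazy training lower the price of each model while keeping the factor $p$. We show that this factor can be removed. We fit a black-box learner with many variables deleted at random, mostly at low accuracy, and extrapolate to deletion rate zero. Suppose that the regression function is close to one with interactions of order $d$, and that the features are Markov with respect to an unknown graph of degree $\kappa$. Under a power-law cost model that covers learners with the $n^{-1/4}$ rate, all $p$ importances then cost as much as $d\kappa$ retrainings, up to logarithmic factors that do not involve $p$. Similar bounds hold for two families of densely dependent features. No sparsity is assumed, and the estimator has the same limiting distribution as full retraining. We prove that order $d\kappa$ retrainings are necessary for black-box procedures, and order $p$ when dependence is unrestricted. By contrast, all $p$ population Shapley values can be estimated at a cost independent of $p$ for every feature distribution.

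## 1 Introduction

A predictive model is more useful when we can say which of its inputs matter. A definition of variable importance (VI) that does not depend on the model compares the best prediction from all variables with the best prediction from all but one [WGSC23]. The standard estimator retrains the model once per variable [LGR+18]. This is least affordable for large models with many inputs, where interpretation is most needed.

Gao, Stevens, Willett and Raskutti [GSWR22] address this cost with LazyVI, which replaces each retraining by a ridge regression on the tangent features of the trained network. Sun and Raskutti [SR24] use warm starts and early stopping instead. Singh et al. [SPKS26] treat classification and sharpen the remainder under a spectral assumption. All of these methods still solve one full-size learning problem per variable. Shapley values appear more expensive still: Williamson and Feng [WF20] sample $\Theta(n)$ subsets from $n$ observations, refit on them, and incur an extra term in the asymptotic variance.

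Methods that avoid a refit per variable change either the target or the assumptions. Minipatch ensembles [GZA22] measure importance for the ensemble itself. Floodgate [ZJ21] needs the conditional laws of the features. A single network trained on masked inputs [CLL21] must learn all reduced regressions jointly, which does not follow from being able to learn each one. Random designs reduce the number of evaluations when the attributions or interactions are sparse [LZL+22, KEB+24].

This paper shares the work across variables. A fit with a random set of variables deleted carries information about every variable, but it measures importance when other variables are also missing. We prove that, for several large families of dependent features, the reduced regression is close to a *low-degree polynomial in the deletion pattern*. Importance at deletion rate zero can therefore be recovered stably from rates far above $1/p$. A multilevel scheme then moves almost all of the sampling to cheap, inaccurate fits.

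The main contribution is a **determination, up to logarithmic factors, of the black-box training cost of variable importance**. The table gives total costs in units of one accurate fit. It assumes that reaching excess risk $s$ costs a constant times $s^{-\gamma}$ with $\gamma>2$. At $\gamma=2$, the upper bounds gain a factor $\log^2(1/\varepsilon)$, where $\varepsilon$ is the target accuracy.

| Target, for all $p$ variables | Earlier refitting methods | Upper bound | Lower bound |
|---|---|---|---|
| VI, order $d$, graph degree $\kappa$ | $p$ | $d\kappa\log^2(1/\varepsilon)$ | $d\kappa$ |
| VI, arbitrary features | $p$ | $p$ | $p$ |
| Shapley values, arbitrary features | $\min(n,2^p)$ | $O(1)$ | |

Several ingredients are borrowed. The deletion curve comes from Owen's multilinear extension [Owe72], and our subset sampling follows [LZL+22, LY24]. Multilevel Monte Carlo is due to Heinrich and Giles [Hei01, Gil08], and was applied across optimization accuracies in [ACJ+21]. Degrading the data and extrapolating back is the idea of SIMEX [CS94]. The new parts are the polynomial approximation of reduced regressions, the resulting estimator, and the lower bound.

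## 2 Notation and Preliminaries

Let $Z=(X,Y)\sim P$, with $X\in\mathbb R^p$ and $|Y|\le1$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(P)$ and $L^1(P)$, and $Pu=\mathbb E\,u(Z)$. For a set $B\subseteq[p]$ of deleted variables, define
$$f_{-B}(X)=\mathbb E[Y\mid X_{-B}],\qquad \ell_B(Z)=(Y-f_{-B}(X))^2 .$$
The full regression is $f_0=f_{-\emptyset}$. A function has *order $d$* if it is a sum of square-integrable functions, each depending on at most $d$ variables.

Let $P_n$ be the empirical distribution of $n$ independent validation observations. Fix a target accuracy $\varepsilon=2^{-L}$, where $L\ge1$ is an integer and $\varepsilon\ge1/n$.

**Assumption 2.1 (Learner).** For each $B\subseteq[p]$ and $s\in\{1,\frac12,\dots,\varepsilon\}$, the learner returns a function $\hat f_{B,s}$ of $x_{-B}$, with values in $[-1,1]$, such that
$$\big(\mathbb E\|\hat f_{B,s}-f_{-B}\|^4\big)^{1/2}\le s .$$
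The family $(\hat f_{B,s})$ is independent of the validation sample. For some $\gamma>0$, a call at accuracy $s$ is charged $(\varepsilon/s)^\gamma$. The charge includes $1/s$ predictions and $O(p)$ arithmetic operations.

The unit of cost is thus one retraining at accuracy $\varepsilon$. Different fits may share training data and warm starts in any way. We regard seeds as fixed in advance, so that a repeated call returns the same function.

If $m$ training samples give excess risk of order $m^{-\alpha}$ in time of order $m^\beta$, subsampling gives $\gamma=\beta/\alpha$. Dimension-dependent prefactors cancel in the ratio of costs. The $m^{-1/4}$ error rate considered in [GSWR22, SR24] has $\alpha=1/2$, so $\gamma\ge2$ whenever training takes at least linear time. Direct kernel solvers have $\beta=3$, so $\gamma\ge3$ for every $\alpha\le1$.

The exponent enters our upper bounds through
$$\Gamma=\sum_{i=0}^L2^{(1-\gamma/2)i}.$$
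This is bounded for fixed $\gamma>2$, equals $L+1$ for $\gamma=2$, and is of order $\varepsilon^{\gamma/2-1}$ for $\gamma<2$.

## 3 Estimating Variable Importance

The importance of variable $j$ under squared error is
$$\mathrm{VI}_j=P\varphi_j,\qquad \varphi_j=\ell_{\{j\}}-\ell_\emptyset .$$
An oracle who knew the regression functions would report $P_n\varphi_j$. Since $\varphi_j-\mathrm{VI}_j$ is the efficient influence function [WGSC23], we judge estimators by their distance from this oracle.

### 3.1 Retrain

Retraining replaces $f_0$ and each $f_{-\{j\}}$ by fits at accuracy $\varepsilon$. By (A.1) below, it is within $9\varepsilon$ of the oracle in root mean square. Its training cost is $p+1$.

### 3.2 Random Deletion

Let $\mu_t$ delete each variable independently with probability $t$. For $B\sim\mu_t$, let $\mu^+_{t,j}$ and $\mu^-_{t,j}$ be the laws of $B\cup\{j\}$ and $B\setminus\{j\}$. For a family $u=(u_B)$ of numbers or functions, put
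$$\partial_ju(t)=\mathbb E_{B\sim\mu^+_{t,j}}u_B-\mathbb E_{B\sim\mu^-_{t,j}}u_B .$$
The *deletion curve* is $\psi_j(t)=P\,\partial_j\ell(t)$. Its value at zero is $\mathrm{VI}_j$. Its integral is the population Shapley value of [WF20], by [Owe72]:
$$\mathrm{Sh}_j=\int_0^1\psi_j(t)\,dt=P\varphi_j^{\rm Sh},\qquad \varphi_j^{\rm Sh}=\int_0^1\partial_j\ell(t)\,dt .$$
Conditioning on whether $j\in B$ gives, for $0<t<1$,
$$\partial_ju(t)=\mathbb E_{B\sim\mu_t}\Big[\frac{1\{j\in B\}-t}{t(1-t)}\,u_B\Big].\tag{1}$$
One random set therefore serves all $p$ variables. The multiplier in (1) has second moment $1/(t(1-t))$, regardless of $p$.

### 3.3 Random Deletion vs. Retrain for a Linear Model

**Example 3.1.** Let $X_1,X_2$ be uniform signs with correlation $\rho$, and let $Y=X_1$. Then
$$\psi_1(t)=1-\rho^2+t\rho^2,\qquad \psi_2(t)=t\rho^2 .$$

Random deletion is biased here, and it assigns importance to a variable with $\mathrm{VI}_2=0$. Reducing the bias to $\varepsilon$ by lowering $t$ would inflate the variance in (1) by a factor of order $1/\varepsilon$. However, both curves are linear, so two moderate rates determine their values at zero. We will show that an approximate version of this property holds in high dimensions, although $\psi_j$ can have degree $p-1$.

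## 4 Extrapolated Deletion

Let $w$ be a signed measure on $(0,1)$ of total mass one, with total variation norm $\|w\|$. Define
$$\mathcal I_ju=\int\partial_ju(t)\,w(dt),\qquad K=\Big(\int\frac{|w|(dt)}{\sqrt{t(1-t)}}\Big)^2 .$$
Draw $t$ from the probability measure $|w|(dt)/\sqrt{Kt(1-t)}$, draw $B\sim\mu_t$, and set
$$\xi_j=\sqrt K\,\operatorname{sign}w(t)\,\frac{1\{j\in B\}-t}{\sqrt{t(1-t)}},\qquad j\in[p].\tag{2}$$
By (1),
$$\mathbb E[\xi_ju_B]=\mathcal I_ju,\qquad \mathbb E\,\xi_j^2=K.\tag{3}$$

Write $\hat\ell_{B,k}(z)=(y-\hat f_{B,2^{-k}}(x))^2$ and $\hat\ell_{B,-1}=0$. A *draw at level $k$* consists of a pair $(B,\xi)$ and the average $\Delta$ of $\hat\ell_{B,k}-\hat\ell_{B,k-1}$ over a uniformly random set of $2^k$ validation points. Using fresh randomness for each draw, we define
$$\hat\theta_j(w)=\sum_{k=0}^L\frac1{N_k}\sum_{i=1}^{N_k}\xi_j^{k,i}\Delta^{k,i},\qquad N_k=\big\lceil K\Gamma\,2^{(1+\gamma/2)(L-k)}\big\rceil .\tag{4}$$

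Taking $w$ to be Lebesgue measure defines $\widehat{\mathrm{Sh}}_j$. To define $\widehat{\mathrm{VI}}_j$, choose an integer $D\ge1$ and a rate $\tau\in(0,\frac12]$. Put $\tau'=\tau/(16D^2)$, and let $w$ place mass $w_i$ at $t_i$, where
$$t_i=\frac{\tau+\tau'}2+\frac{\tau-\tau'}2\cos\frac{i\pi}{2D},\qquad w_i=\prod_{i'\ne i}\frac{t_{i'}}{t_{i'}-t_i},\qquad 0\le i\le2D.\tag{5}$$
These are the weights for polynomial extrapolation to $t=0$.

### 4.1 Theoretical Guarantee

**Assumption 4.1 (Distribution).** For integers $d,\kappa\ge1$, at least one of the following holds.

**(a) Markov features.** The function $f_0$ is within $\varepsilon$ in $L^2(P)$ of a function of order $d$. There is a graph on $[p]$ of maximum degree at most $\kappa$ such that, for every $B$, the blocks $X_C$ are conditionally independent given $X_{-B}$. Here $C$ ranges over the connected components of the subgraph induced on $B$.

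**(b) Gaussian copula.** Each $X_j$ is a strictly increasing function of $U_j$, where $U\sim\mathcal N(0,\Sigma)$, $\Sigma_{jj}=1$ and $\Sigma\succeq I/\kappa$. The function $f_0$ is within $\varepsilon$ of a polynomial of degree $d$ in $U$.

**(c) Bounded concurvity.** Let $\nu$ be the product of the marginals of $X$, and let $\mathcal H$ be the space of order-$d$ functions in $L^2(\nu)$. For some $c>0$,
$$c\|u\|_\nu^2\le\|u\|^2\le\kappa c\|u\|_\nu^2\qquad\text{for all }u\in\mathcal H .$$
Every $f_{-B}$ is within $\varepsilon$ of a member of $\mathcal H$ that depends only on $x_{-B}$.

The independence in (a) holds whenever the density factorizes over the cliques of the graph. No smoothness, positivity or mixing is required, so exact duplicates and long-range correlations are allowed. Case (b) permits dense correlations and does not restrict the largest eigenvalue of $\Sigma$, so it includes factor models. Case (c) uses the norm equivalence familiar from functional ANOVA [Sto94]. In every case, all $p$ variables may be important.

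**Theorem 4.2.** Under Assumptions 2.1 and 4.1, choose $(D,\tau)$ as in Lemma 4.8. Then, for every $j\in[p]$,
$$\big(\mathbb E(\widehat{\mathrm{VI}}_j-P_n\varphi_j)^2\big)^{1/2}\le90\,\varepsilon .$$
The total cost of all $p$ estimates is
$$O\big(\Gamma^2d\kappa\log^2(1/\varepsilon)\big)\ \text{ in cases (a) and (c)},\qquad O\big(\Gamma^2d\kappa\log^2(1/\varepsilon)\log(p/\varepsilon)\big)\ \text{ in case (b)},$$
with universal implied constants.

The procedure uses $d$ and $\kappa$, but it neither knows nor estimates the graph or $\Sigma$. Shapley values need no structural assumption.

**Theorem 4.3.** Under Assumption 2.1 alone, all $p$ estimates $\widehat{\mathrm{Sh}}_j$ together cost at most $4\pi^2\Gamma^2$, and for every $j$,
$$\big(\mathbb E(\widehat{\mathrm{Sh}}_j-P_n\varphi^{\rm Sh}_j)^2\big)^{1/2}\le13\,\varepsilon .$$

**Corollary 4.4.** In Theorem 4.2, allow $P,p,d,\kappa,j$ and $\varepsilon$ to vary with $n$. Suppose that $\sqrt n\,\varepsilon\to0$ and that $\sigma_j^2=\operatorname{Var}\varphi_j(Z)$ is bounded away from zero. Then
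$$\sqrt n\,(\widehat{\mathrm{VI}}_j-\mathrm{VI}_j)/\sigma_j\to_d\mathcal N(0,1).$$
If also $K\varepsilon\to0$, estimates $\hat\sigma_j$ for all variables can be computed at additional cost $4K\Gamma$, and the Wald interval $\widehat{\mathrm{VI}}_j\pm z_{\alpha/2}\hat\sigma_j/\sqrt n$ has asymptotic coverage $1-\alpha$. The same statements hold for Shapley values in the setting of Theorem 4.3, with $\varphi_j^{\rm Sh}$ in place of $\varphi_j$.

The condition $\sqrt n\,\varepsilon\to0$ is the usual $o(n^{-1/4})$ requirement on the learner. The limiting variance is that of exhaustive retraining, with no contribution from subset sampling.

The factor $d\kappa$ cannot be improved. By a *black-box procedure* we mean any randomized procedure that has a finite sample from $P$ and calls the learner adaptively. It may inspect the returned functions, is told $f_0$, and performs all other computation for free.

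**Theorem 4.5.** Fix $C_0>0$ and put $\lambda=\max(20C_0,6400)$. Let $p\ge2d\kappa$ and $1/n\le\varepsilon\le1/\lambda$. Suppose that a black-box procedure achieves
$$\max_j\big(\mathbb E(\widehat{\mathrm{VI}}_j-P_n\varphi_j)^2\big)^{1/2}\le C_0\varepsilon$$
for every $P$ satisfying Assumption 4.1(a) and every learner satisfying Assumption 2.1 for that $P$. Then its worst-case cost is at least $\lambda^{-\gamma}d\kappa/2$.

Taking $d=1$ and $\kappa=\lfloor p/2\rfloor$ shows that unrestricted dependence forces cost $\Omega(p)$, even for a known additive $f_0$. In the worst case, therefore, Shapley values are cheaper than leave-one-out importances as $p$ grows. As in the structure-agnostic bounds of [BKW23], the procedure knows only the learner's accuracy guarantee. Theorem 4.5 is not a running-time bound for a particular learning algorithm.

### 4.2 Proof Overview

The fitted models have errors that may vary arbitrarily with $B$, and extrapolation must not amplify them. The first two lemmas control this.

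**Lemma 4.6.** Under Assumption 2.1, the estimator (4) costs at most $4K\Gamma^2$, and
$$\mathbb E\big(\hat\theta_j(w)-P_n\mathcal I_j\ell\big)^2\le(101+68\|w\|^2)\,\varepsilon^2 .$$

**Lemma 4.7.** The measure (5) satisfies $\int q\,dw=q(0)$ for every polynomial $q$ of degree at most $2D$. Moreover, $\|w\|\le2$ and $K\le128D^2/\tau$.

It remains to show that a small degree suffices. Let $1_B\in\{0,1\}^p$ be the indicator vector of $B$. Call $P$ *$(D,\tau)$-regular* if there is a polynomial $G$ in $p$ variables, of degree at most $D$ and with coefficients in $L^2(P)$, such that
$$\mathbb E_{B\sim\mu^\pm_{t,j}}\|f_{-B}-G(1_B)\|^2\le9\varepsilon^2\tag{6}$$
for all $j\in[p]$, all $t\in[0,\tau]$, and both signs.

**Lemma 4.8.** Under Assumption 4.1, $P$ is $(D,\tau)$-regular. In case (a) one may take
$$D=L+3,\qquad \tau=\frac1{25e\,d(\kappa+1)} .$$
In the other cases one may take $\tau=\frac12$ and $D=\lceil\frac12\sqrt\Lambda\log(2/\varepsilon)\rceil$, where $\Lambda=d\kappa(1+3\log(p/\varepsilon^2))$ in case (b) and $\Lambda=2d\kappa$ in case (c).

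This is the central step. In case (a), the deleted variables split into conditionally independent clusters, and each term of an order-$d$ function meets at most $d$ of them. This lets us bound the reduced regression at *complex* deletion patterns, uniformly in $p$, so its Taylor coefficients decay geometrically. The argument is related to proofs of analyticity in subcritical percolation [Kes81].

In cases (b) and (c), deletion amounts to projection onto the kernel of an operator that is linear in $1_B$. A Chebyshev polynomial approximates this projection, as it does for the OR function [NS94] and for quantum ground states [AKLV13].

### 4.3 Implementation

**Algorithm 1: Extrapolated deletion**

1. Choose $w$ by (5) for VI, or take Lebesgue measure for Shapley values. Set $\hat\theta=0\in\mathbb R^p$.
2. For $k=0,\dots,L$, repeat the following $N_k$ times.
   - Draw $(B,\xi)$ as in (2).
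   - Fit the learner without the variables in $B$ at accuracy $2^{-k}$ and, if $k\ge1$, at accuracy $2^{-k+1}$.
   - Compute $\Delta$ on $2^k$ validation points sampled without replacement.
   - Add $\xi\Delta/N_k$ to $\hat\theta$.
3. Return $\hat\theta$.

The calls are non-adaptive and can run in parallel. No fitted model needs to be stored.

## 5 Discussion and Extended Applications

Our bounds concern total training cost. The algorithm makes few accurate fits and very many crude ones, so it relies on crude fits being cheap. The constants are large and unoptimized, and we report no experiments. As with retraining, the guarantees hold for each variable separately, and the Wald intervals exclude null variables. The finite-sample error bounds hold for null variables too.

### 5.1 Wide Networks

In case (b), suppose that $f_0=\sum_ka_k\Phi(v_k^\top U+c_k)$, where $\Phi$ is the normal distribution function, $\sum_k|a_k|\le A$ with $A\ge1$, and $\operatorname{Var}(v_k^\top U)\le\sigma^2$. The width is arbitrary, and the probit simulation of [GSWR22] is the one-neuron case.

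Each neuron is the conditional expectation of an indicator of $v_k^\top U$ plus independent standard normal noise. By Mehler's formula, its Hermite tail beyond degree $d$ has norm at most $(\sigma^2/(1+\sigma^2))^{(d+1)/2}$. Hence $d=\lceil2(1+\sigma^2)\log(A/\varepsilon)\rceil$ suffices.

If $A,\sigma,\kappa$ and $\gamma>2$ are fixed and $p$ is polynomial in $n$, all $p$ importances cost $O(\log^4n)$ retrainings. For rougher regression functions, $d$ can grow like a power of $1/\varepsilon$, and the saving is smaller.

### 5.2 Lazy Training and Early Stopping

The proof of Theorem 4.2 gives cost $512\Gamma^2D^2/\tau$ for every $(D,\tau)$-regular distribution. Fast convergence of lazy training is another route to regularity.

Suppose that $X$ is bounded and that a fixed network $h$ and its parameter gradient are polynomials of degree at most $d$ in the input. The mean-imputed input $x^{(B)}$ is affine in $1_B$, so the tangent kernel operator $\mathbb K_B$ has degree at most $2d$ in $1_B$. Population gradient descent on the linearized model, with step size $\eta$, is
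$$g_0=h(x^{(B)}),\qquad g_{i+1}=g_i+\eta\,\mathbb K_B(f_0-g_i).$$
Thus $g_m$ has degree at most $(2m+1)d$. If $G=g_m$ satisfies (6), all importances cost $O(\Gamma^2d^2m^2/\tau)$ retrainings, with no further condition on the dependence among features. In this setting, the rapid convergence observed empirically in [GSWR22] would also remove the need for a separate refit per variable.

## Appendix A: Supporting Lemmas and Proofs

### A.1 Supporting Lemmas

Let $T_m$ be the Chebyshev polynomial of degree $m$. The identity $T_m(\cosh x)=\cosh mx$ gives, for $\Lambda>1$,
$$T_m\Big(\frac{\Lambda+1}{\Lambda-1}\Big)=\cosh\big(2m\operatorname{artanh}\Lambda^{-1/2}\big).\tag{7}$$

**Lemma A.1** ([Tro12, Lemma 3.4]). For independent bounded random symmetric matrices $J_i$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iJ_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{J_i}\Big).$$

**Lemma A.2.** Let $\mathcal H\subseteq L^2(P)$ be a closed space of functions of $x$. For each $B$, let $\mathcal H_B\subseteq\mathcal H$ be a closed space of functions of $x_{-B}$ with $\operatorname{dist}(f_{-B},\mathcal H_B)\le\varepsilon$. Let $\mathcal E_1,\dots,\mathcal E_p$ be nonnegative quadratic forms on $\mathcal H$, and put $\mathcal E_B=\sum_{j\in B}\mathcal E_j$. Suppose that:

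1. $\mathcal E_B$ vanishes on $\mathcal H_B$;
2. $\mathcal E_{[p]}(u)\le\Lambda\|u\|^2$ on $\mathcal H$, where $\Lambda\ge2$;
3. under each $\mu^\pm_{t,j}$ with $t\le\frac12$, with probability at least $1-\varepsilon^2$, we have $\operatorname{dist}(u,\mathcal H_B)^2\le\mathcal E_B(u)$ for all $u\in\mathcal H$.

Then $P$ is $(D,\frac12)$-regular with $D=\lceil\frac12\sqrt\Lambda\log(2/\varepsilon)\rceil$.

*Proof.* Let $H_j$ be the positive semidefinite operator on $\mathcal H$ that represents $\mathcal E_j$, and put $H_B=\sum_{j\in B}H_j$. Define
$$q(x)=T_D\Big(\frac{\Lambda+1-2x}{\Lambda-1}\Big)\Big/T_D\Big(\frac{\Lambda+1}{\Lambda-1}\Big).$$
Then $q(0)=1$ and $|q|\le1$ on $[0,\Lambda]$. By (7), $|q|\le2e^{-2D/\sqrt\Lambda}\le\varepsilon$ on $[1,\Lambda]$.

Let $g$ and $g_B$ be the projections of $f_0$ onto $\mathcal H$ and $\mathcal H_B$. Since $f_0-f_{-B}\perp\mathcal H_B$, the function $g_B$ is also the projection of $f_{-B}$, so $\|g_B-f_{-B}\|\le\varepsilon$.

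Set $G(1_B)=q(H_B)g$. This has degree at most $D$ because $H_B$ is linear in $1_B$. Since $H_Bg_B=0$,
$$G(1_B)-g_B=q(H_B)(g-g_B).$$
The vector $g-g_B$ has norm at most one and lies in the orthogonal complement of $\mathcal H_B$ in $\mathcal H$, which $H_B$ preserves. On this complement, the spectrum of $H_B$ always lies in $[0,\Lambda]$, and it lies in $[1,\Lambda]$ on the event in condition 3. Hence $\mathbb E\|G(1_B)-g_B\|^2\le2\varepsilon^2$. The triangle inequality gives (6). ∎

### A.2 Proof of Lemma 4.6

Since $w$ has mass one, $K\ge4$. Therefore $N_{L-i}\le2K\Gamma2^{(1+\gamma/2)i}$. A draw at level $L-i$ costs at most $2\cdot2^{-\gamma i}$, so the total cost is at most $4K\Gamma^2$.

Fix $B$ and put $e_k=\|\hat f_{B,2^{-k}}-f_{-B}\|^2$, so that $\mathbb Ee_k^2\le4^{-k}$ and $\mathbb Ee_k\le2^{-k}$. Orthogonality and boundedness give
$$P(\hat\ell_{B,k}-\ell_B)=e_k,\qquad P(\hat\ell_{B,k}-\ell_B)^2\le16e_k .$$
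The fits are independent of the validation sample, so
$$\mathbb E\big(P_n(\hat\ell_{B,L}-\ell_B)\big)^2\le\varepsilon^2+16\varepsilon/n\le17\varepsilon^2.\tag{A.1}$$
Given $B$ and the fits, the $2^k\le n$ points used in a draw are independent with law $P$. For $k\ge1$, this yields
$$\mathbb E[\Delta^2\mid B,\xi]\le\mathbb E(e_k-e_{k-1})^2+2^{-k}\cdot32\,\mathbb E(e_k+e_{k-1})\le(5+96)\,4^{-k}.$$
The same bound holds at $k=0$, where $\Delta^2\le16$. By (3), $\mathbb E(\xi_j\Delta)^2\le101K4^{-k}$.

Now condition on the $\sigma$-field $\mathcal F$ generated by the validation sample and the whole family of fits. The draws are conditionally independent. By (3) and telescoping,
$$\mathbb E[\hat\theta_j\mid\mathcal F]=P_n\mathcal I_j\hat\ell_{\cdot,L}.$$
Moreover,
$$\mathbb E\operatorname{Var}(\hat\theta_j\mid\mathcal F)\le\sum_{k=0}^L\frac{101K4^{-k}}{N_k}\le\frac{101\varepsilon^2}\Gamma\sum_{i=0}^L2^{(1-\gamma/2)i}=101\varepsilon^2 .$$
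Finally, $\mathcal I_ju$ is a linear combination of the $u_B$ whose deterministic coefficients have absolute sum at most $2\|w\|$. Minkowski's inequality and (A.1) give
$$\mathbb E\big(P_n\mathcal I_j(\hat\ell_{\cdot,L}-\ell)\big)^2\le68\|w\|^2\varepsilon^2 .$$
Adding the last two bounds proves the lemma. ∎

### A.3 Proof of Lemma 4.7

The $w_i$ are the Lagrange basis polynomials evaluated at zero, which proves exactness. Their signs alternate, because zero lies to the left of all the nodes.

The polynomial $q(t)=T_{2D}\big((\tau+\tau'-2t)/(\tau-\tau')\big)$ takes alternating values $\pm1$ at the nodes. Applying exactness to $q$, and then (7) with $\Lambda=16D^2$, we obtain
$$\|w\|=|q(0)|=\cosh\Big(4D\operatorname{artanh}\frac1{4D}\Big)\le\cosh\Big(4\operatorname{artanh}\frac14\Big)<2 .$$
Every node satisfies $t_i(1-t_i)\ge\tau'/2$. Hence $K\le8/\tau'=128D^2/\tau$. ∎

### A.4 Proof of Lemma 4.8

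**Case (a).** Choose $g$ of order $d$ with $\|g-f_0\|\le\varepsilon$, so that $\|g\|\le2$. On complex $L^2(P)$ functions of $x$, define the orthogonal projections $\Pi_Au=\mathbb E[u\mid X_{-A}]$ and $Q_A=I-\Pi_A$. Let
$$F(b)=\sum_{A\subseteq[p]}\prod_{i\in A}b_i\prod_{i\notin A}(1-b_i)\,\Pi_Ag,\qquad b\in\mathbb C^p .$$
Then $F(1_B)=\Pi_Bg$, which is within $\varepsilon$ of $f_{-B}$. Write $F=\sum_kF_k$, with $F_k$ homogeneous of degree $k$, and take $G=\sum_{k\le D}F_k$.

*Step 1: factorization.* Fix $B$, and call its connected components *clusters*. Given $X_{-B}$, the law of $X_B$ is a product over clusters. For a subset $A$ of a cluster $C$, the operator $\Pi_A$ acts only on the factor $C$. Operators belonging to different clusters therefore commute, and $\Pi_A=\prod_C\Pi_{A\cap C}$ for $A\subseteq B$. Consequently,
$$F(z1_B)=\prod_CS_C(z)\,g,\qquad S_C(z)=\sum_{A\subseteq C}z^{|A|}(1-z)^{|C\setminus A|}\Pi_A .$$
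The coefficients in $S_C(z)$ sum to one, so the tower property gives $S_C(z)\Pi_C=\Pi_CS_C(z)=\Pi_C$. For $|z|=2$, the operator norm of $S_C(z)$ is at most $(|z|+|1-z|)^{|C|}\le5^{|C|}$.

For a family $\mathcal C$ of clusters of $B$, possibly empty, let $V(\mathcal C)$ be its union, and put
$$Q_{\mathcal C}=\prod_{C\in\mathcal C}Q_C,\qquad g_{\mathcal C}=Q_{\mathcal C}\prod_{C\notin\mathcal C}\Pi_C\,g .$$
Then $g=\sum_{\mathcal C}g_{\mathcal C}$. The summands lie in mutually orthogonal subspaces, each preserved by every $S_C(z)$. Also, $S_C(z)$ fixes $g_{\mathcal C}$ when $C\notin\mathcal C$, and $\|g_{\mathcal C}\|\le\|Q_{\mathcal C}g\|$. Hence, for $|z|=2$,
$$\|F(z1_B)\|^2\le\sum_{\mathcal C}25^{|V(\mathcal C)|}\|Q_{\mathcal C}g\|^2.\tag{A.2}$$
Each summand on the right depends only on $\mathcal C$, and not on the rest of $B$.

The operator $Q_C$ annihilates any function that does not involve $x_C$. A term of $g$ involves at most $d$ clusters, so
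$$g_{\mathcal C}=0\qquad\text{whenever }|\mathcal C|>d.\tag{A.3}$$

*Step 2: comparison of deletion rates.* Fix $j$ and a sign, and write $\mathbb E_t$ for expectation under $\mu^\pm_{t,j}$. Let $\mathcal C$ be any family of disjoint, mutually non-adjacent connected sets, with union $V$ and outer vertex boundary $\partial V$.

All members of $\mathcal C$ are clusters of $B$ exactly when $V\subseteq B$ and $\partial V\cap B=\emptyset$. The probability of this event is either zero for all $t$, or equal to
$$t^{|V\setminus\{j\}|}(1-t)^{|\partial V\setminus\{j\}|}.$$
Put $t_*=1/(\kappa+1)$. We have $|\partial V|\le\kappa|V|$ and $(1-t_*)^{-\kappa}\le e$. The probability at rate $t$ is therefore at most $(t/t_*)^{|V\setminus\{j\}|}e^{|V|}$ times the probability at rate $t_*$.

For $t\le\tau=t_*/(25ed)$,
$$25^{|V|}(t/t_*)^{|V\setminus\{j\}|}e^{|V|}\le\prod_{C\in\mathcal C}a_C,\qquad a_C=\begin{cases}25e,&j\in C,\\1/d,&j\notin C.\end{cases}$$
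Taking expectations in (A.2) and comparing term by term gives
$$\mathbb E_t\|F(z1_B)\|^2\le\mathbb E_{t_*}\sum_{\mathcal C}\Big(\prod_{C\in\mathcal C}a_C\Big)\|Q_{\mathcal C}g\|^2=\mathbb E_{t_*}\Big\langle g,\prod_C(I+a_CQ_C)\,g\Big\rangle .$$
The last inner product equals $\sum_{\mathcal C}\|g_{\mathcal C}\|^2\prod_{C\in\mathcal C}(1+a_C)$. At most one cluster contains $j$, so (A.3) yields
$$\mathbb E_t\|F(z1_B)\|^2\le(1+25e)(1+1/d)^d\|g\|^2\le192\|g\|^2.\tag{A.4}$$

*Step 3: truncation.* We have $F(z1_B)=\sum_kz^kF_k(1_B)$. Averaging (A.4) over the circle $|z|=2$ and applying Parseval's identity gives
$$\sum_k4^k\,\mathbb E_t\|F_k(1_B)\|^2\le192\|g\|^2 .$$
By Cauchy–Schwarz, with $D=L+3$,
$$\mathbb E_t\|F(1_B)-G(1_B)\|^2\le192\|g\|^2\sum_{k>D}4^{-k}\le256\cdot4^{-D}=4\varepsilon^2 .$$
Together with $\|F(1_B)-f_{-B}\|\le\varepsilon$, this proves (6).

**Case (b).** The vectors $X_{-B}$ and $U_{-B}$ generate the same $\sigma$-field, so we may take $X=U$. We apply Lemma A.2 with $\mathcal H$ the polynomials of degree at most $d$, and $\mathcal H_B$ those not involving $x_B$. Gaussian conditional expectation maps $\mathcal H$ into $\mathcal H_B$, so $\operatorname{dist}(f_{-B},\mathcal H_B)\le\varepsilon$.

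Put $r=\log(p/\varepsilon^2)$, $M=1+3r\ge3$, and $\mathcal E_j(u)=M\,\mathbb E(\partial u/\partial x_j)^2$. Condition 1 is immediate. The Hermite expansion gives
$$\mathbb E|\nabla u|^2\le\kappa\,\mathbb E[\nabla u^\top\Sigma\nabla u]\le\kappa d\|u\|^2,$$
which is condition 2 with $\Lambda=M\kappa d$.

Recall the Gaussian Poincaré inequality: under a Gaussian law with covariance at most $MI$, we have $\operatorname{Var}u\le M\,\mathbb E|\nabla u|^2$. Applied conditionally on $X_{-B}$, it gives the inequality in condition 3 whenever
$$\operatorname{Cov}(X\mid X_{-B})\preceq MI.\tag{A.5}$$
We show that (A.5) holds with the required probability. It is a deletion analogue of the covariance bound for noisy observations in [EM22].

Let $v_i$ be the columns of $\Sigma^{1/2}$. They are unit vectors with $\sum_iv_iv_i^\top=\Sigma$. Under $\mu^\pm_{t,j}$, the matrices
$$J_i=\big(\tfrac13-1\{i\notin B\}\big)v_iv_i^\top,\qquad i\ne j,$$
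are independent. They satisfy $\mathbb Ee^{J_i}\preceq I$, because $t\le\frac12$ and $e^{1/3}(1+e^{-1})/2<1$.

By Lemma A.1 and Markov's inequality, $\sum_{i\ne j}J_i\preceq rI$ with probability at least $1-pe^{-r}=1-\varepsilon^2$. On this event, writing $A=\sum_{i\notin B}v_iv_i^\top$, we have
$$\Sigma\preceq3A+(3r+1)I\preceq M(I+A).$$

Write $X=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Observing each $X_i$, $i\notin B$, with independent standard normal noise leaves $\zeta$ with conditional covariance $(I+A)^{-1}$. Observing them without noise can only reduce this covariance. Thus
$$\operatorname{Cov}(X\mid X_{-B})\preceq\Sigma^{1/2}(I+A)^{-1}\Sigma^{1/2}\preceq MI,$$
which is (A.5).

**Case (c).** The space $\mathcal H$ is the sum of the Hoeffding components of $L^2(\nu)$ of order at most $d$. Let $\mathcal H_B$ consist of its members that depend only on $x_{-B}$. These spaces are closed in $L^2(\nu)$, and hence in $L^2(P)$ by the norm equivalence.

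Take $\mathcal E_j(u)=\kappa c\,\mathbb E_\nu\operatorname{Var}_\nu(u\mid X_{-j})$. If $u=\sum_{|A|\le d}u_A$ is the Hoeffding decomposition, then
$$\mathcal E_B(u)=\kappa c\sum_A|A\cap B|\,\|u_A\|_\nu^2 .$$
This vanishes on $\mathcal H_B$ and is at most $\kappa d\|u\|^2$. For every $B$, it is also at least
$$\kappa c\,\big\|u-\mathbb E_\nu[u\mid X_{-B}]\big\|_\nu^2\ge\operatorname{dist}(u,\mathcal H_B)^2 .$$
Lemma A.2 applies with $\Lambda=2d\kappa$. ∎

### A.5 Proof of Theorems 4.2 and 4.3

For Lebesgue measure, $\|w\|=1$, $K=\pi^2$ and $\mathcal I_j\ell=\varphi_j^{\rm Sh}$. Theorem 4.3 follows from Lemma 4.6, since $101+68=13^2$.

Now let $P$ be $(D,\tau)$-regular, let $w$ be given by (5), and set $\tilde\ell_B=(Y-G(1_B))^2$. This is a polynomial of degree at most $2D$ in $1_B$, with coefficients in $L^1(P)$. Therefore $\partial_j\tilde\ell(t)$ has degree at most $2D$ in $t$, and Lemma 4.7 gives
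$$\mathcal I_j\tilde\ell=\partial_j\tilde\ell(0).$$

With $\delta_B=\|f_{-B}-G(1_B)\|$, the bound $\|Y-f_{-B}\|\le1$ implies $\|\ell_B-\tilde\ell_B\|_1\le2\delta_B+\delta_B^2$. By (6) and $\varepsilon\le\frac12$,
$$\|\partial_j\ell(t)-\partial_j\tilde\ell(t)\|_1\le2(6\varepsilon+9\varepsilon^2)\le21\varepsilon,\qquad 0\le t\le\tau .$$
Since $\varphi_j=\partial_j\ell(0)$, the remainder $\rho_j=\mathcal I_j\ell-\varphi_j$ satisfies
$$\|\rho_j\|_1\le(\|w\|+1)\,21\varepsilon\le63\varepsilon,\qquad |\rho_j|\le4(\|w\|+1)\le12.\tag{A.6}$$
It follows that
$$\mathbb E(P_n\rho_j)^2\le(63\varepsilon)^2+12\cdot63\,\varepsilon/n\le(69\varepsilon)^2 .$$

Lemma 4.6 contributes at most $\sqrt{373}\,\varepsilon<20\varepsilon$ in root mean square, so the total error is at most $90\varepsilon$. The cost is at most $4K\Gamma^2\le512\Gamma^2D^2/\tau$. Substituting the values from Lemma 4.8 proves Theorem 4.2. ∎

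### A.6 Proof of Corollary 4.4

The estimator differs from $P_n\varphi_j$ by $o_p(n^{-1/2})$, and $|\varphi_j|\le4$. The normal limit follows from the Lindeberg theorem.

To estimate the variance, put $k=\lfloor L/2\rfloor$ and $N=\lceil K/\varepsilon\rceil$. Draw independent pairs $(B,\xi)$ and $(B',\xi')$ and a uniformly random validation point $Z$. Let $\hat m_j$ be the average, over $N$ such draws, of
$$\xi_j\xi_j'\,\hat\ell_{B,k}(Z)\,\hat\ell_{B',k}(Z).$$
The cost is at most $2N\varepsilon^{\gamma/2}\le4K\varepsilon^{\gamma/2-1}\le4K\Gamma$.

Given $\mathcal F$, the mean of $\hat m_j$ is $P_n(\mathcal I_j\hat\ell_{\cdot,k})^2$, and its variance is at most $256K^2/N\le256K\varepsilon\to0$. The function $\mathcal I_j\hat\ell_{\cdot,k}$ is bounded by $8$ and is independent of the validation sample. By Assumption 2.1 and (A.6),
$$\mathbb E\|\mathcal I_j\hat\ell_{\cdot,k}-\varphi_j\|_1\le16\cdot2^{-k/2}+63\varepsilon\to0 .$$
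Hence $\hat m_j-P\varphi_j^2\to0$ in probability, and $\hat\sigma_j^2=(\hat m_j-\hat\theta_j^2)_+$ is consistent. For Shapley values the proof is the same, with $\rho_j=0$. ∎

### A.7 Proof of Theorem 4.5

Put $a=\lambda\varepsilon\le1$ and $k=d\kappa$. We construct a family in which the importances encode $k$ bits, each accurate call reveals at most one bit, and the sample reveals essentially nothing.

*The distributions.* Let $M=\lceil2\lambda\rceil$, and let $\omega_1,\dots,\omega_d$ be independent uniform signs. Split each sign into $\kappa$ integer *shares*. The first $\kappa-1$ are independent and uniform on $[M]$, and the last makes the sum equal to the sign. These shares are the features $X_1,\dots,X_k$.

Fix $\theta\in\{0,1\}^k$ and tables $\pi_j:[N]\to\mathbb Z_q$. Here $q$ is large enough that a share is determined by its residue, and $N$ will be chosen below. Share $j$ has a *partner* feature $(R_j,W_j)$, coded as one real number. The variable $R_j$ is independent and uniform on $[N]$, and
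$$W_j=\begin{cases}X_j+\pi_j(R_j)\bmod q,&\theta_j=0,\\ \text{an independent uniform element of }\mathbb Z_q,&\theta_j=1.\end{cases}$$
Any remaining features are constant. Let $Y\in\{\pm1\}$ have conditional mean $f_0=\sqrt a\prod_i\omega_i$.

As a function of the shares, $f_0$ has order $d$ and does not depend on $(\theta,\pi)$. The law of $X$ factorizes over the graph that joins shares of the same sign to each other and each share to its partner. This graph has maximum degree $\kappa$, so Assumption 4.1(a) holds.

*Reduced regressions.* Call $B$ *harmless* if every deleted share $j$ has $\theta_j=0$ and a retained partner. In that case the tables recover all deleted shares, and $f_{-B}=f_0$ almost surely.

Otherwise, for some share $j$, the vector $X_{-B}$ is a function of the other shares and independent noise. The other $\kappa-1$ shares of that sign leave it uniformly distributed, except on an event of probability at most $2/M$. Indeed, they are independent of the sign if the last share is missing. If another share is missing, their only information about the sign is the sign minus a uniform element of $[M]$. Hence
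$$\|f_{-B}\|^2\le2a/M\le\varepsilon .$$
Since $\mathrm{VI}_j=\|f_0\|^2-\|f_{-\{j\}}\|^2$, we obtain, for $j\le k$,
$$\mathrm{VI}_j=0\ \text{ if }\theta_j=0,\qquad \mathrm{VI}_j\in[0.9a,a]\ \text{ if }\theta_j=1 .$$

*The learner.* If $s<a$ and $B$ is harmless, the learner decodes the deleted shares with their tables and returns the formula for $f_0$, clipped to $[-1,1]$. Otherwise it returns zero. Because $\|f_{-B}\|^2\le a$ always, this learner satisfies Assumption 2.1.

*The procedure recovers $\theta$.* We have $\operatorname{Var}\varphi_j\le16\,\mathrm{VI}_j\le16a$. The assumed guarantee therefore gives
$$\big(\mathbb E(\widehat{\mathrm{VI}}_j-\mathrm{VI}_j)^2\big)^{1/2}\le C_0\varepsilon+4\sqrt{a/n}\le(C_0+4\sqrt\lambda)\,\varepsilon\le a/10 .$$
By Markov's inequality, the guess $\check\theta_j=1\{\widehat{\mathrm{VI}}_j>0.45a\}$ is wrong with probability less than $0.05$, for every $(\theta,\pi)$.

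*The information available.* Draw $\theta$ and the tables independently and uniformly. Let $E$ be the event that, for each $j$, the values of $R_j$ in the procedure's sample are distinct. This event is independent of $\theta$, and we choose $N$ so that $\mathbb P(E)\ge0.99$. From now on, condition on $E$.

Define tables $\pi'$ as follows. If $\theta_j=0$, let $\pi_j'=\pi_j$. If $\theta_j=1$, overwrite $\pi_j$ at each sampled value of $R_j$ with the corresponding value of $W_j-X_j$.

For every $\theta$, the tables $\pi'$ are uniform and independent of the sampled shares, responses and $R_j$. Every observation satisfies $W_j=X_j+\pi_j'(R_j)$ modulo $q$. Thus the collection $\Omega$, consisting of the sample, the tables $\pi'$ and the procedure's random choices, is independent of $\theta$.

A call with $s\ge a$ returns zero. The answer to a call with $s<a$ is determined by $B$, by $\pi'$, and by one bit stating whether $B$ is harmless. This is because the answer for a harmless set uses only tables with $\theta_j=0$, which agree with $\pi'$.

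Suppose that the procedure makes at most $m$ calls with $s<a$. Then $\check\theta$ is a function of $\Omega$ and $m$ bits, so the mutual information $I(\theta;\check\theta)$ is at most $m$ bits. Each guess is wrong with conditional probability less than $0.06$. Fano's inequality and independence of the coordinates of $\theta$ give
$$m\ge I(\theta;\check\theta)\ge k\,\big(1-h_2(0.06)\big)\ge k/2,$$
where $h_2$ is the binary entropy. Each of these calls costs at least $(\varepsilon/a)^\gamma=\lambda^{-\gamma}$, which proves the theorem. ∎
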